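# How Much Can Extra Stages Hurt in Decentralized Matching Markets?

Claude

*Autonomous unpublished manuscript*

## Abstract

Dai and Jordan showed that an agent in a decentralized matching market does at least as well with several stages of offers as with one, when its rivals' first-stage offers are unchanged. We study how much of this guarantee survives in equilibrium. Our markets have $m$ identical agents with private fits, a continuum of arms that rank the agents uniformly at random, and a common monotone yield shock revealed after the first stage. In pure equilibrium, every agent keeps at least a $1/m$ fraction of its single-stage payoff. This fraction is tight, simultaneously for all agents and all pure equilibria, under arbitrarily small uncertainty.

For symmetric open-loop equilibria and a common atomless fit distribution, we also bound the worst-case loss per seat. With unrestricted scores, we compute its exact limit as uncertainty vanishes. With scores in $[0,1]$, it tends to zero as $m$ grows if and only if the fit distribution has decreasing mean residual life. For scores in $[0,1]$, uniform fits and uncertainty level $\theta$, it is of order $\min\{1/m,\theta^{1/m}\}$.

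## 1 Introduction

Colleges and employers usually make offers without a clearinghouse, and they do not know how many of their offers will be accepted. A common response is to add stages, such as a waiting list, in which empty seats can be filled.

Dai and Jordan [7] model such markets with *agents* (colleges) that pull *arms* (students). An agent values an arm by a common score plus an agent-specific fit, and it pays a penalty for exceeding its quota. One of their main conclusions, Proposition 3 of [7], is that agents are better off with several stages than with one. The proof lets an agent repeat its single-stage offers at the first stage, where the same arms accept. This argument holds the rivals' first-stage offers fixed. However, the rivals also gain the later stages, and their first-stage offers may change as a result.

We address two questions. (i) How much of its single-stage payoff is an agent guaranteed once every agent adjusts? (ii) Which property of preferences determines whether additional stages can do substantial harm?

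**Our contributions.** We work in a symmetric large-market version of the model of [7], specified in Section 2. Our first contribution is a tight answer to question (i) for pure equilibria: the guarantee is $1/m$ (Theorem 1). In the extremal markets, all agents lose together, the payoffs do not depend on which pure equilibrium is played, and the uncertainty is arbitrarily small. A later stage insures each agent against a low yield, so each makes more first-stage offers to high-scoring arms of poor fit. These offers take arms away from the agents that value them most.

Our second contribution answers question (ii) for symmetric open-loop equilibria with a common atomless fit distribution $F$. We identify an explicit quantity $L_m(F)$ that bounds the worst-case loss per seat from above and below (Theorems 2 and 3). It is the exact limit under vanishing uncertainty when scores are unrestricted. When scores lie in $[0,1]$, the conclusion of [7] holds asymptotically in $m$ precisely when $F$ has decreasing mean residual life (Corollary 1). For finite $m$, it can fail even with the uniform fits used in the simulations of [7], and we find the order of that failure (Theorem 4).

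**Related work.** Three strands of literature are relevant. The first concerns decentralized admissions. Che and Koh [5] show that enrollment uncertainty leads colleges to target students strategically, and that waiting lists do not restore efficiency or fairness. We use their continuum formulation, and the single-stage behavior in our examples is their strategic targeting. Dai and Jordan [6, 7] study how to learn strategies in such markets. Purohit et al. [12] and Epstein and Ma [8] optimize one firm's offers against fixed acceptance probabilities.

The second strand shows that more freedom to act can harm a market. Examples are unraveling [14], early contracting under private information [11] and congestion on platforms [1, 10]. Our question is the analogue, for stages, of Braess's paradox [3] and its worst-case severity [13]. We know of no earlier tight bound on the loss from adding later stages of offers.

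The third strand concerns rationing. Hartline and Roughgarden [9] and Bulow and Klemperer [4] show that hazard-rate conditions decide whether buyers prefer random rationing to a higher price. That idea underlies our rent function (2). In our setting the prices are endogenous shadow values of seats. They depend on the state and on the number of stages, and the main work is to compare them across two games.

## 2 Problem Formulation

**The market.** There are $m\ge2$ agents, each with quota $q>0$. The arms form a continuum divided into finitely many classes. Class $x$ has mass $n_x>0$ and score $v_x\ge0$.

**Participants' preferences.** Agent $i$ values an arm of class $x$ at $v_x+e_i$. The fits $e_1,\dots,e_m$ are independent draws from a distribution $F_x$ on $[0,1]$. An agent observes the class and its own fit.

The state $s\in[0,1]$ has a known distribution with finite support. An arm of class $x$ is *interested* with probability $a_x(s)\in(0,1]$, where $a_x$ is nondecreasing. An uninterested arm rejects all offers. An interested arm ranks the agents uniformly at random. Interest, rankings and fits are independent.

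We write $\bar a_x=\mathbb E_s a_x(s)$. The market has *uncertainty level at most* $\theta$ if
$$\max_s a_x(s)\le(1+2\theta)\min_s a_x(s)\quad\text{for every }x .$$
Equivalently, the first-stage uncertainty level of [7], which is half the range of the acceptance probability divided by that probability, never exceeds $\theta$.

**Timeline.** There are $K\ge1$ stages. At each stage, the agents simultaneously pull available arms that they have not pulled before. As in the proof of Proposition 3 of [7], arms do not wait: an interested arm accepts its best offer at the first stage in which it is pulled. The state is unknown at stage 1 and is revealed afterwards. Agents do not see their rivals' offers to individual arms.

**Expected payoff.** Let $N(s)$ be an agent's final enrollment. Its payoff is the expected total utility of the arms it enrolls, minus $\gamma\,\mathbb E_s(N(s)-q)^+$. The penalty $\gamma$ exceeds every possible utility. Relative to [7], we charge the penalty once, at the end, and we allow acceptance probabilities that are constant in $s$.

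**Equilibria and steady states.** At each stage, a strategy specifies what fraction of the arms of each class and fit to pull. The selection is independent across arms and agents. After stage 1, the fractions may depend on the state and on the aggregate history. An *equilibrium* is a Nash equilibrium in these pure strategies. It need not be symmetric.

A *plan* is a strategy that reacts only to the state. It schedules an arm of class $x$ and fit $e$ for stage $k$ with probability $y_{x,k}(e,s)$, where $\sum_k y_{x,k}\le1$ and $y_{x,1}$ does not depend on $s$. A *steady state*, or symmetric open-loop equilibrium, is a plan that is optimal when all rivals follow it. This is the natural rest point of learning from historical data: each agent optimizes against given acceptance probabilities, and those probabilities are correct. Steady states are equilibria, and they exist for every $K$ (Lemma 1).

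We use the functions
$$g(p)=\frac{1-(1-p)^m}{m},\qquad h(p)=\frac{g(p)}{p}=\frac1m\sum_{j=0}^{m-1}(1-p)^j,\qquad h(0)=1 .$$
If every agent pulls a fraction $p$ of a class at stage 1, then a pull of an interested arm succeeds with probability $h(p)$. Each agent then enrolls a fraction $g(p)$ of the interested arms.

## 3 Worst-Case Loss from Additional Stages

Section 3.1 treats arbitrary fit distributions, and Section 3.2 fixes the distribution. All proofs are in Appendix A.

### 3.1 A tight factor of $m$

**Theorem 1.** *Let $m\ge2$.*

*(i) In every market and for every $K\ge2$, each agent's payoff in any $K$-stage equilibrium is at least $1/m$ of its payoff in any single-stage equilibrium.*

*(ii) For all $\theta,\varepsilon>0$, there are a market with scores in $[0,1]$ and uncertainty level at most $\theta$, and numbers $U_1>0$ and $U_+\le(1/m+\varepsilon)U_1$, with the following property. Every agent earns $U_1$ in every single-stage equilibrium, and earns $U_+$ in every $K$-stage equilibrium for every $K\ge2$.*

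The market in (ii) has $q=1$, $\gamma=4$ and two equally likely states. It has a high-scoring class $H$ and a backup class $B$:

| Class | Mass | Score | Fit | $a_x(0)$ | $a_x(1)$ |
|---|---|---|---|---|---|
| $H$ | $1$ | $v$ | Bernoulli$(p)$ | $2r-1$ | $1$ |
| $B$ | $3m$ | $b$ | $0$ | $1$ | $1$ |

Here $1/2<r<1$, $0<p<1$ and $0<rv<b<v<1/2$. We prove that
$$U_1=b+g(p)\,[\,r(1+v)-b\,],\qquad U_+=b+\frac{r\,(v-b+p)}{m}.\tag{1}$$

We make two remarks. First, consider the incentives behind (1). With one stage, a seat reserved for class $H$ is filled only with probability $r$. Since $rv<b$, an agent reserves it only for an arm of good fit. With a second stage, an empty seat can be refilled from $B$. Since $v>b$, every agent then pulls all of $H$, and these arms are allocated without regard to fit.

Second, take $r=0.99$, $p=0.01$, $v=10^{-5}$ and $b=0.995v$, so that the uncertainty level is about $0.01$. The ratio $U_1/U_+$ is then about $1.99$, $9.5$ and $37.7$ for $m=2$, $10$ and $50$.

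### 3.2 The loss for a given fit distribution

In this section, all classes share one atomless fit distribution $F$. Let $\bar e$ be the top of its support, and let $G(c)=\mathbb P(e>c)$. The *mean residual life* at $c<\bar e$ is $\mu(c)=\mathbb E[e-c\mid e>c]$. We say that $F$ has *decreasing mean residual life* (DMRL) if $\mu$ is nonincreasing on $[0,\bar e)$. Every distribution with a log-concave density is DMRL [2].

Define the *rent* at cutoff $c$ by
$$S(c)=h(G(c))\;\mathbb E_e(e-c)^+ .\tag{2}$$
Lowering the cutoff raises the surplus on each arm, but it also lowers the chance of winning the arm. The following quantity measures how far the second effect can dominate:
$$L_m(F)=\sup_{0\le c'\le c<\bar e}\frac{S(c)-S(c')}{g(G(c'))}=\sup_{0\le c'\le c<\bar e}\left\{\frac{g(G(c))}{g(G(c'))}\,\mu(c)-\mu(c')\right\}.\tag{3}$$
We have $L_m(F)\ge0$, with equality if $F$ is DMRL. We also set
$$D_m(F,V)=\sup_{-V\le c\le\bar e}(\bar e-c)\,h(G(c)).$$

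Below, $U_1$ and $U_K$ denote the payoffs in a single-stage and a $K$-stage steady state of the same market.

**Theorem 2.** *Suppose that the scores lie in $[0,V]$ and the uncertainty level is at most $\theta$. For every $K\ge2$ and all steady states,*
$$\frac{U_1-U_K}{q}\le(1+2\theta)\max\{L_m(F),\,(2\theta)^{1/m}\}\tag{4}$$
*and*
$$\frac{U_1-U_K}{q}\le(1+2\theta)L_m(F)+D_m(F,V).\tag{5}$$

**Theorem 3.** *Let $0\le c'<c<\bar e$, $v\ge1$ and $r=(v+c')/(v+c)$. For every $\varepsilon>0$, there is a market with fit distribution $F$, scores in $[0,v]$ and uncertainty level at most $(1-r)/(2r-1)$ such that, for every $K\ge2$ and all steady states,*
$$\frac{U_1-U_K}{q}\ge r\,\frac{S(c)-S(c')}{g(G(c'))}-\varepsilon .$$

Fix any $K\ge2$. Let $\Lambda(m,F,\theta,V)$ be the supremum of $(U_1-U_K)^+/q$ over all markets and steady states covered by Theorem 2. We write $V=\infty$ when scores are unrestricted. After rescaling, a large $V$ describes a market with scores in $[0,1]$ and small fits, with the loss measured on the scale of the fits.

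**Corollary 1.** *Let $F$ be atomless.*

*(i) For every $m\ge2$ and $\theta>0$, we have $\Lambda(m,F,\theta,\infty)\ge L_m(F)$. Moreover,*
$$\lim_{\theta\downarrow0}\Lambda(m,F,\theta,\infty)=L_m(F).$$

*(ii) Fix $\theta>0$. If $F$ is DMRL, then $\Lambda(m,F,\theta,1)\to0$ as $m\to\infty$. Otherwise, $\liminf_{m\to\infty}\Lambda(m,F,\theta,1)>0$.*

Neither error term in Theorem 2 can be dropped. Uniform fits have $L_m(F)=0$, and for them the two terms together give the correct order of the loss.

**Theorem 4.** *Let $F$ be uniform on $[0,1]$. For all $m\ge2$ and $\theta>0$,*
$$\tfrac1{32}\min\{1/m,\ \theta^{1/m}\}\le\Lambda(m,F,\theta,1)\le3\min\{1/m,\ \theta^{1/m}\}.$$

The lower bound here comes from one explicit pair of steady states. Unlike Theorem 3, it is not claimed for every pair.

## 4 Incentives and Economic Implications

**The role of fits.** The loss comes from misallocating arms among agents that value them differently. It disappears when the agents agree.

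**Proposition 1.** *If all fits are zero, then $U_K\ge U_1$ for every $K\ge2$ and all steady states.*

Corollary 1 identifies the harmful kind of disagreement. DMRL fails, for instance, when most fits are near $0$ and a few are near $1$.

**The role of the arms' rankings.** Theorem 1(i) uses the fact that every agent is the first choice of a $1/m$ fraction of each class. No guarantee holds without a condition of this kind.

**Proposition 2.** *Suppose that, within a class, rankings may be nonuniform and fit distributions may differ across agents. Then Theorem 1(ii) holds with $U_+\le\varepsilon U_1$, for every $m\ge2$.*

**Fairness and welfare.** An arm has justified envy if an agent that it prefers passes over it and pulls an arm of lower utility. Under the strategies of [6, 7], single-stage matching is fair, while multi-stage matching raises the agents' welfare at the cost of fairness.

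In the market of Theorem 1, both comparisons are reversed in equilibrium. With one stage, agents pull class $B$ and skip the arms of class $H$ with fit $0$, so a positive mass of arms has justified envy, as in [5]. With several stages, everyone pulls all of $H$ and the arms of $B$ are tied, so no arm has justified envy. The additional stages make the outcome fair and lower every agent's payoff.

## 5 Conclusion

In the symmetric markets studied here, the guarantee that additional stages cannot hurt weakens in pure equilibrium to a tight factor of $1/m$. For steady states with bounded scores and a common atomless fit distribution, decreasing mean residual life is exactly the condition under which the worst-case loss per seat vanishes as the number of agents grows.

Our upper bounds assume a common shock that is revealed after one stage, and arms that do not wait. Agent-specific popularity shocks, mixed equilibria and strategic waiting remain open.

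## A Proofs

We repeatedly use the inequality
$$\gamma(N-q)^+\ge\lambda(N-q)\qquad\text{for }0\le\lambda\le\gamma.\tag{6}$$

### A.1 Proof of Theorem 1

Fix an agent and its rivals' strategies. Let $J$ be the number of rivals that pull a given arm of class $x$ at stage 1. It is independent of the state, the arm's preferences and the agent's own fit. A first-stage pull of an interested arm therefore succeeds with probability
$$h_x=\mathbb E[1/(1+J)]\in[1/m,1].$$
If the agent does not pull the arm at stage 1, it obtains the arm with probability at most $\mathbb P(J=0)\le h_x$. The last inequality is strict if some rival pulls a positive fraction of the class at stage 1.

**Part (i).** Let $y_x$ and $h_x$ be the agent's strategy and success probabilities in a single-stage equilibrium. Let $h'_x$ be its first-stage success probabilities in a $K$-stage equilibrium. In the latter, the agent can deviate to
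$$y'_x=\frac{h_x}{m\,h'_x}\,y_x\le y_x$$
at stage 1 and pull nothing afterwards. In every state, its utility and enrollment are then exactly $1/m$ of their single-stage values. Since $(N/m-q)^+\le(N-q)^+/m$, the deviation earns at least $1/m$ of the single-stage payoff.

**Part (ii).** Take the market of Section 3.1, with $r$ close enough to $1$ that $1/(2r-1)\le1+2\theta$.

**Step 1: one stage.** Apply (6) with $\lambda=0$ in state $0$ and $\lambda=2b$ in state $1$. The terms for class $B$ cancel, so any strategy earns at most
$$b+h_H\,\mathbb E_e\big[y_H(e)\,(r(v+e)-b)\big].$$
Since $rv<b<r(1+v)$, this expression is maximized only by $y_H(0)=0$ and $y_H(1)=1$.

The agent attains this maximum by also pulling enough of $B$ to make $N(1)=1$, which is possible because $3m\,h_B\ge3$. Hence every best response pulls exactly the arms of $H$ with fit $1$. It also has $N(1)=1$, because (6) must be tight. In equilibrium $h_H=h(p)$, which gives the first formula in (1).

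**Step 2: the best-response value with several stages.** Fix an equilibrium and an agent. By (6) with $\lambda=b$, its payoff is at most $b$ plus the expected total of $v+e-b$ over the arms of $H$ that it enrolls. Since $v>b$, this is at most
$$b+r\,h_H\,(v-b+p).\tag{7}$$

We show that the agent can attain (7). Every agent's equilibrium payoff is nonnegative. It is also at most $\mathbb E_s[2N-4(N-1)]$, because utilities are at most $2$. Thus $\mathbb E_sN\le2$ for every agent. Every pulled arm of $B$ enrolls somewhere, so the rivals' first-stage offers reach at most mass $2m$ of $B$.

Let the agent pull all of $H$, and none of $B$, at stage 1. It enrolls at most $1$, and at least mass $m$ of $B$ remains. The rivals' second-stage response is a deterministic function of $s$. Whatever that response is, a second-stage pull of a remaining arm of $B$ succeeds with probability at least $1/m$. The agent can therefore fill its quota exactly in both states, which earns (7).

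**Step 3: the equilibrium.** Each agent's equilibrium payoff thus equals (7). Since $v+e-b>0$, it must obtain the interested arms of $H$ of either fit with probability $h_H$.

Suppose that no agent pulls a positive fraction of $H$ at stage 1. Then $h_H=1$ for every agent, and each would enroll all interested arms of $H$. This is impossible, so some agent pulls a positive fraction.

For each of its rivals, waiting succeeds with probability strictly below $h_H$. These rivals must therefore pull all of $H$ at stage 1. The same argument then applies to the first agent. Hence $h_H=1/m$ for all agents, which gives the second formula in (1).

As $v\to0$, we have $U_+/U_1\to1/(m\,h(p))$. This tends to $1/m$ as $p\to0$. ∎

### A.2 Shadow prices of steady states

Suppose that all rivals follow a plan $y$. Define the cumulative rates
$$Q_{x,k}(s)=\sum_{l\le k}\mathbb E_e\,y_{x,l}(e,s),\qquad Q_{x,0}=0 .$$
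An interested arm that the agent schedules for stage $k$ is obtained with probability $w_{x,k}(s)$, the average of $(1-z)^{m-1}$ over $z\in[Q_{x,k-1}(s),Q_{x,k}(s)]$. For a degenerate interval, this means the value at that point. Indeed, no rival pulls the arm earlier with probability $(1-Q_{x,k-1})^{m-1}$. Given that event, the pull succeeds with probability $h\big((Q_{x,k}-Q_{x,k-1})/(1-Q_{x,k-1})\big)$.

In particular, $w_{x,1}=h(Q_{x,1})$, and $w_{x,k}$ is nonincreasing in $k$. If the agent also follows $y$, then
$$N(s)=\sum_xn_xa_x(s)\,g(Q_{x,K}(s)).$$

**Lemma 1.** *Steady states exist and are equilibria. A plan $y$ is a steady state if and only if there are prices $\lambda(s)\in[0,\gamma]$ such that:*

*(a) $\lambda(s)=0$ if $N(s)<q$, and $\lambda(s)=\gamma$ if $N(s)>q$;*

*(b) for each $x$ and $F_x$-almost every $e$, the schedule $y_{x,\cdot}(e,\cdot)$ maximizes, with $w$ held fixed,*
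$$\sum_k\mathbb E_s\big[a_x\,w_{x,k}\,y_{x,k}\,(v_x+e-\lambda)\big].$$

*In that case $\lambda\not\equiv\gamma$, and the payoff is $q\,\mathbb E_s\lambda+\sum_xT_x$. Here $T_x\ge0$ is $n_x$ times the mean over $e$ of the maximum in (b).*

*Proof.* Payoffs depend on plans only through the finitely many moments $\mathbb E_e\,y_{x,k}(e,s)$ and $\mathbb E_e[e\,y_{x,k}(e,s)]$. The set of plans is convex and weak* compact, so these moments range over a compact convex set. The payoff is jointly continuous in the agent's and the rivals' moments, and concave in the agent's own. Kakutani's theorem gives a steady state.

Against rivals that follow plans, the aggregate history under any pure strategy is a function of $s$. Every deviation is thus equivalent to a plan, and so a steady state is an equilibrium.

With $w$ fixed, expected utility $W$ and enrollment $N$ are linear in the agent's moments. The payoff is the minimum of $W-\mathbb E_s[\lambda(N-q)]$ over prices $\lambda$. By the minimax theorem, a plan is optimal exactly when it belongs to a saddle point. Conditions (a) and (b) are the two saddle-point conditions, and they give the payoff formula.

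Finally, if $\lambda\equiv\gamma$, then (b) gives $N\equiv0$, which contradicts (a). ∎

The next two lemmas assume a common atomless fit distribution.

**Lemma 2.** *In a single-stage steady state, the prices can be chosen so that, for some state $s^*$ with $N(s^*)\le q$,*
$$\mathbb E_s[(\psi-\lambda)\phi]\le\phi(s^*)\,\mathbb E_s[\psi-\lambda]\tag{8}$$
*for every $\psi$ with values in $[0,\gamma]$ and every nondecreasing $\phi$. These prices equal $0$ below $s^*$ and $\gamma$ above $s^*$.*

*Put $c_x=\mathbb E_s[\lambda a_x]/\bar a_x-v_x$. Then the plan pulls the arms with $e>c_x$, its rate is $p_x=G(c_x)$, and $T_x=n_x\bar a_xS(c_x)$.*

*Proof.* Call $\lambda$ a threshold function if it equals $0$ below some state $s^*$ and $\gamma$ above it. Such a function satisfies (8), because $(\psi-\lambda)(\phi-\phi(s^*))\le0$ pointwise. This is the Neyman–Pearson argument.

Take any prices $\lambda_0$ from Lemma 1, and let $\lambda$ be the threshold function with the same mean. Since $N$ is nondecreasing, $\lambda$ satisfies (a) and differs from $\lambda_0$ only on $I=\{s:N(s)=q\}$.

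If $p_x>0$, then $a_x$ is constant on $I$, because $N$ is a sum of nondecreasing terms and is constant there. Hence $\mathbb E_s[\lambda a_x]=\mathbb E_s[\lambda_0a_x]$. If $p_x=0$, then (8) gives $\mathbb E_s[\lambda a_x]\ge\mathbb E_s[\lambda_0a_x]$, so pulling nothing remains optimal. Thus (b) also holds for $\lambda$.

Take $s^*$ to be the largest state with $\lambda(s^*)<\gamma$. Then (a) gives $N(s^*)\le q$. The remaining claims follow from (b). ∎

**Lemma 3.** *Consider a steady state with $K\ge2$, prices $\lambda'$ and class terms $T'_x$. Put $p'_x=Q_{x,1}$ and $c'_x=\mathbb E_s[\lambda'a_x]/\bar a_x-v_x$. The following hold up to null sets of fits.*

*(a) An arm is scheduled for stage 1 only if $e\ge c'_x$, and for a later stage in state $s$ only if $v_x+e\ge\lambda'(s)$. Moreover,*
$$T'_x\ge n_x\bar a_x\,h(p'_x)\,\mathbb E_e(e-c'_x)^+ .$$

*(b) $Q_{x,2}(s)\ge G(\lambda'(s)-v_x)$ for every $s$.*

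*(c) If $y_{x,1}(e)<1$ and $u=v_x+e$, then*
$$\mathbb E_s[a_x(u-\lambda')]\le\mathbb E_s\big[a_x\,h(Q_{x,2})\,(u-\lambda')^+\big].$$

*Proof.* We drop the index $x$.

(a) A stage that is used with positive rate has $w_k>0$. Lemma 1(b) therefore excludes pulls of negative net value. The bound on $T'$ is the value of pulling exactly the arms with $e>c'$ at stage 1.

(b) Suppose that the inequality fails in state $s$. Then a set of fits of positive measure has $v+e>\lambda'(s)$ and $y_1(e)+y_2(e,s)<1$. Since $Q_2(s)<1$, we have $w_2(s)>0$. Any stage $k\ge3$ with positive rate satisfies
$$w_k(s)<(1-Q_2(s))^{m-1}\le w_2(s).$$
Moving the remaining probability of these arms to stage 2 in state $s$ is thus a strict improvement. This contradicts Lemma 1(b).

(c) The weight $1-y_1(e)$ earns at most $\mathbb E_s[a\,w_2\,(u-\lambda')^+]$ per unit. At stage 1 it would earn $h(p')\,\mathbb E_s[a(u-\lambda')]$ per unit. It therefore suffices to show that $w_2\le h(p')h(Q_2)$. We have
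$$w_2=\frac1m\sum_{j=0}^{m-1}(1-p')^j(1-Q_2)^{m-1-j}.$$
The first factor in each term is nonincreasing in $j$, and the second is nondecreasing. Chebyshev's sum inequality gives the claim. ∎

### A.3 Proof of Theorem 2

We use the notation of Lemmas 2 and 3, with primes for the $K$-stage steady state. Put $R=1+2\theta$, $L=L_m(F)$ and
$$d=\mathbb E_s\lambda-\mathbb E_s\lambda' .$$
The inequality $S(c)-S(c')\le L\,g(G(c'))$ holds for all real $c'\le c$. Indeed, $S$ vanishes on $[\bar e,\infty)$, while on $(-\infty,0]$ it is decreasing and $G=1$.

**Step 1: we show that $U_1-U_K\le RLq+q\,d^+$.**

Consider first a class with $p'_x>p_x$. By Lemma 3(a), $p'_x\le G(c'_x)$. Since $G$ is continuous, there is $c''\ge c'_x$ with $G(c'')=p'_x$, and necessarily $c''<c_x$. Lemma 3(a) gives $T'_x\ge n_x\bar a_xS(c'')$. Hence
$$T_x-T'_x\le L\,n_x\bar a_x\,g(p'_x).$$
Some state has $\lambda'(s)<\gamma$, and therefore $N'(s)\le q$. Since $\bar a_x\le Ra_x(s)$, these classes contribute at most $RLq$ in total.

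Consider next a class with $p'_x\le p_x$. Here $h(p'_x)\ge h(p_x)$, so
$$T'_x\ge n_x\bar a_x\,h(p_x)\,\mathbb E_e\big[(e-c'_x)\mathbf 1\{e>c_x\}\big]=T_x+n_x\,g(p_x)\,\mathbb E_s[(\lambda-\lambda')a_x].$$
Let $N_0(s)$ be the single-stage enrollment from these classes. It is nondecreasing, and $0\le N_0(s^*)\le q$. The payoff formula and (8) now give
$$U_1-U_K\le RLq+\mathbb E_s[(\lambda'-\lambda)(N_0-q)]\le RLq+(q-N_0(s^*))\,d .$$
This proves the claim. It also proves (4) and (5) when $d\le0$, so we assume $d>0$ from now on.

**Step 2: we prove (4).**

Choose $s_0$ with $\lambda'(s_0)\le\mathbb E_s\lambda'$. Inequality (8), applied to the constant $\psi=\mathbb E_s\lambda$ and to $\phi=a_x$, gives $\mathbb E_s\lambda\le v_x+c_x$. Thus $\lambda'(s_0)<v_x+c_x$ for every $x$. By Lemma 3(b),
$$Q_{x,K}(s_0)\ge\hat p_x:=\max\{p_x,p'_x\}.$$

Put $\omega_x=n_x\max_sa_x(s)$. Since $\lambda'(s_0)<\gamma$, we have $N'(s_0)\le q$. Since $\mathbb E_s\lambda>0$, the single-stage enrollment is at least $q$ in the largest state. Therefore
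$$\sum_x\omega_xg(\hat p_x)\le Rq,\qquad\sum_x\omega_x\,[g(\hat p_x)-g(p_x)]\le2\theta q.\tag{9}$$

Consider the following deviation in the $K$-stage market. At stage 1, the agent pulls the best $\tilde p_x=g(p_x)/h(p'_x)$ fraction of each class, and it pulls nothing later. This is feasible because
$$\tilde p_x\le g(\hat p_x)/h(\hat p_x)=\hat p_x .$$
The deviation reproduces the single-stage enrollment of every class in every state. Only the average fits change.

Let $M(p)$ be the mean of the best $p$ fraction of fits. Put $\tau_x=1-p_x/\hat p_x$, with $\tau_x=0$ if $\hat p_x=0$. For $p_x>0$,
$$M(\tilde p_x)\ge M(\hat p_x)\ge(1-\tau_x)M(p_x)\ge M(p_x)-\tau_x .$$
The deviation cannot be profitable, so $U_1-U_K\le\sum_x\omega_xg(\hat p_x)\tau_x$.

By the binomial theorem,
$$g(\hat p_x)-g(p_x)=\frac1m\sum_{j=1}^m\binom mj(\tau_x\hat p_x)^j(1-\hat p_x)^{m-j}\ge\tau_x^m\,g(\hat p_x).$$
Hölder's inequality and (9) yield
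$$U_1-U_K\le(Rq)^{1-1/m}(2\theta q)^{1/m}\le Rq\,(2\theta)^{1/m}.$$

**Step 3: we prove (5).**

If $p'_x=p_x$ for all $x$, an agent can repeat its single-stage plan, so $U_K\ge U_1$.

Suppose that $p'_x\ge p_x$ for all $x$, with strict inequality for some $x$. Then $N'>N$ in every state. Wherever $\lambda>0$ we have $N\ge q$, and hence $\lambda'=\gamma$. Thus $\lambda'\ge\lambda$, which contradicts $d>0$.

In the remaining case, some class has $p'_x<p_x$. Lemma 3(c) then applies to some utility $u\in(v_x+c_x,\ v_x+\bar e]$. Define
$$\psi=\lambda'+h(Q_{x,2})\,(u-\lambda')^+ ,$$
which takes values in $[0,\gamma]$. Lemma 3(c) gives
$$\mathbb E_s[a_x\psi]\ge\bar a_xu>\mathbb E_s[a_x\lambda].$$
By (8), it follows that $\mathbb E_s\psi>\mathbb E_s\lambda$.

In any state $s$, put $c=\lambda'(s)-v_x\ge-V$. By Lemma 3(b),
$$\psi(s)-\lambda'(s)\le h(G(c))\,(\bar e-c)^+\le D_m(F,V).$$
Hence $d\le D_m(F,V)$, and Step 1 gives (5). ∎

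### A.4 Proof of Theorem 3

Put $b=v+c'=r(v+c)$, and note that $1/2<r<1$. There are two equally likely states and two classes, both with fit distribution $F$.

- Class $H$ has mass $1$, score $v$, $a_H(0)=2r-1$ and $a_H(1)=1$.
- Class $B$ has mass $n$, score $b-\bar e\in[0,v)$ and $a_B\equiv1$. Its utilities are at most $b$.

Take $\gamma=2v+3$ and any $q>g(G(c'))$. We let $n\to\infty$. All estimates below are uniform over $K$ and over steady states.

**Step 1: one stage.** Take the prices of Lemma 2. If $\lambda(1)=\gamma$, both utility cutoffs exceed $v+1$. Then nothing is pulled, which contradicts Lemma 1(a). Hence $\lambda(0)=0$ and $N(1)\le q$. The utility cutoffs are $\mathbb E_s\lambda$ for $B$ and $\mathbb E_s\lambda/r$ for $H$.

If $\mathbb E_s\lambda\ge b$, then $N(1)\le g(G(c))<q$. This forces $\lambda(1)=0$, a contradiction. If $\mathbb E_s\lambda\le b-\eta$ for a fixed $\eta>0$, then $N(1)\ge n\,g(G(\bar e-\eta))$, which exceeds $q$ for large $n$.

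Thus $\mathbb E_s\lambda\to b$. Since $S$ is continuous,
$$U_1\ge q\,\mathbb E_s\lambda+r\,S(\mathbb E_s\lambda/r-v)\longrightarrow qb+rS(c).$$

**Step 2: prices with several stages.** Fix $\eta\in(0,b)$ small enough that $g(G(c'-\eta))<q$ and $c'+\eta<\bar e$. We claim that $|\lambda'(s)-b|<\eta$ in both states when $n$ is large.

If $\lambda'(s)\le b-\eta$, then Lemma 3(b) gives $N'(s)\ge n\,g(G(\bar e-\eta))>q$. This forces $\lambda'(s)=\gamma$, a contradiction. So $\lambda'>b-\eta$ in both states.

Suppose that $\lambda'(s)\ge b+\eta$ in some state. Then $\mathbb E_s\lambda'>b$. By Lemma 3(a), no arm of $B$ is pulled in state $s$, and every pulled arm of $H$ has utility above $b-\eta$. Hence $N'(s)\le g(G(c'-\eta))<q$. This forces $\lambda'(s)=0$, again a contradiction.

**Step 3: the payoff with several stages.** By Lemma 3(b), $Q_{H,2}\ge G(c'+\eta)>0$, so $h(Q_{H,2})<1$ in both states. An arm of $H$ with $e>c'+\eta$ has $u>\lambda'$ in both states, so it violates the inequality in Lemma 3(c). Almost every such arm is therefore pulled at stage 1, and $p'_H\ge G(c'+\eta)$.

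Apply (6) with $\lambda=b$. Arms of $B$ have nonpositive net value, and $w_{H,k}\le h(p'_H)$ for all $k$. Thus
$$U_K\le qb+r\,h(G(c'+\eta))\,\mathbb E_e(e-c')^+ .$$
Letting $n\to\infty$ and then $\eta\to0$ gives
$$\liminf_{n\to\infty}\,(U_1-U_K)\ge r\,[S(c)-S(c')].$$
It remains to choose $q$ close to $g(G(c'))$ and then $n$ large. ∎

### A.5 Proof of Corollary 1

(i) Let $v\to\infty$ in Theorem 3. Then $r\to1$ and the uncertainty level tends to $0$. Taking the supremum over $c'$ and $c$ gives $\Lambda\ge L_m(F)$ for every $\theta>0$. The limit follows from (4).

(ii) If $F$ is DMRL, then $L_m(F)=0$. Since $h(p)\le1/(mp)$, for every $\eta>0$ we have
$$D_m(F,1)\le\max\left\{\eta,\ \frac{2}{m\,G(\bar e-\eta)}\right\}.$$
Hence (5) gives $\Lambda\to0$.

Otherwise, there are $0\le c'<c<\bar e$ with $\mu(c)>\mu(c')$. By subdividing $[c',c]$, we may take $c-c'$ as small as we wish. With $v=1$, the market of Theorem 3 then has uncertainty level at most $\theta$. As $m\to\infty$, we have $g(G(c))/g(G(c'))\to1$. Therefore
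$$\liminf_{m\to\infty}\Lambda\ge r\,[\mu(c)-\mu(c')]>0 .\qquad∎$$

### A.6 Proof of Theorem 4

Put $t=\min\{1/m,\theta^{1/m}\}$.

**Upper bound.** Uniform fits have $L_m(F)=0$ and $D_m(F,1)=2/m$. If $t=1/m$, the bound follows from (5). Otherwise $\theta<m^{-m}\le1/4$, and (4) gives $\Lambda\le\frac32\sqrt2\,t\le3t$.

**The market for the lower bound.** Set
$$r=1-\frac{t^m}{2},\qquad\beta=1-\frac1{2m},\qquad\tau=\frac t8,\qquad p=1-\beta-r\tau .$$
Then $r\ge\max\{7/8,\beta\}$, $\tau\le1/16$ and $p\ge3/(8m)$. Take $q=1$, $\gamma=5$ and two equally likely states.

- Class $H$ has mass $m$, score $v=\beta/r\le1$, $a_H(0)=1-t^m$ and $a_H(1)=1$.
- Class $B$ has mass $n=\tau^m/g(p)$, score $0$ and $a_B\equiv1$.

The uncertainty level is at most $t^m\le\theta$. Since $m\,g(p)\ge1-\exp(-3/8)>1/4$, we have $n/m\le4\tau^m\le t^m$.

**One stage.** Take $\lambda(0)=0$ and $\lambda(1)=2(\beta+r\tau)$. The fit cutoffs are $\tau$ for $H$ and $1-p$ for $B$. They give
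$$N(1)=(1-\tau^m)+\tau^m=1,\qquad N(0)<1 .$$
By Lemma 1, this cutoff plan is a steady state. Every pulled arm of $B$ has utility at least $\beta$, so
$$U_1\ge(1-\tau^m)\Big(\beta+\frac{r(1+\tau)}2\Big)+\tau^m\beta\ge\beta+\frac r2+\frac{r\tau}2-\tau^m .$$

**Several stages.** Consider the plan that pulls all of $H$ at stage 1, pulls all of $B$ at stage 2 if $s=0$, and pulls nothing else. Take $\lambda'(0)=0$ and $\lambda'(1)=2\beta>1$. We have $N'(1)=1$ and $N'(0)=1-t^m+n/m\le1$, so Lemma 1(a) holds.

We check Lemma 1(b). An arm of $H$ with utility $u\ge v$ has net value $(ru-\beta)/m\ge0$ at stage 1, and it cannot be obtained later. An arm of $B$ with utility $u\le1$ has net value $u-\beta$ at stage 1. Its best later schedule is the prescribed one, whose value is $u/(2m)\ge u-\beta$. The plan is therefore a steady state, and
$$U_K=\beta+\frac r2+\frac n{4m}\le\beta+\frac r2+\tau^m .$$

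Subtracting gives
$$U_1-U_K\ge\frac{r\tau}{2}-2\tau^m\ge\tau\Big(\frac7{16}-\frac18\Big)\ge\frac t{32}.\qquad∎$$

### A.7 Proof of Proposition 1

Let $p_x$, $W$ and $N$ be the single-stage rates, expected utility and enrollment. Let $\lambda'$ and $p'_x$ be the prices and first-stage rates with $K$ stages. Since $h\ge1/m\ge g$ everywhere,
$$T'_x\ge n_x\,h(p'_x)\,\big(\mathbb E_s[a_x(v_x-\lambda')]\big)^+\ge n_x\,g(p_x)\,\mathbb E_s[a_x(v_x-\lambda')].$$
Summing over $x$, and using Lemma 1 and (6), gives
$$U_K\ge W-\mathbb E_s[\lambda'(N-q)]\ge U_1 .\qquad∎$$

### A.8 Proof of Proposition 2

Take the market of Theorem 1, and split $H$ into classes $H_1,\dots,H_m$ of mass $1/m$ each. An arm of $H_i$ has fit $1$ for agent $i$ and fit $0$ for the others. It ranks agent $i$ first with probability $\alpha\in(0,1/m]$ and last otherwise, with the other agents in uniformly random order. Class $B$ is unchanged. Equilibria exist by the fixed-point argument of Lemma 1, applied to profiles of plans.

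In each class, every agent is ranked first with positive probability. All first-stage success probabilities are therefore positive. They also strictly exceed $\mathbb P(J=0)$ whenever a rival pulls a positive fraction of the class at stage 1. Steps 1–3 of Section A.1 thus apply class by class.

With one stage, agent $i$ pulls all of $H_i$ and none of $H_l$ for $l\ne i$. With several stages, every agent pulls all of $H_1,\dots,H_m$ at stage 1. Hence
$$U_1=b+\frac{r(1+v)-b}{m},\qquad U_+=b+\frac{r\,(v-b+\alpha)}{m}.$$
As $v\to0$, the ratio $U_+/U_1$ tends to $\alpha$, which can be arbitrarily small. ∎
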